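# A sharp moment threshold for nonlinear estimation of the average growth curve with nonstationary error process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel smoothing of the mean of $m$ independent growth curves lowers its pointwise mean squared error by a second-order amount, which Benhenni and Rachdi computed from the covariance of the errors. We ask whether other estimators can gain more, uniformly over curves with a bounded second derivative and over error laws with a given covariance and bounded $p$-th moments. For errors of roughness $H\in(0,1)$, on a sufficiently fine design containing the point of estimation, the answer changes at $p^*=(2-H)/(1-H)$. If $2\le p<p^*$, no function of the mean curve improves on the best linear smoother at second order. If $p>p^*$, a nonlinear function of it does. Estimators that use the individual curves improve on linear smoothers for every $p\ge2$. For the non-regular covariances of Benhenni and Rachdi, $p^*=3$, and we obtain the exact second-order minimax constants on both sides of the threshold.

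*Key words:* Growth curve, Nonstationary errors, Second-order minimax risk, Moment conditions

## 1 Introduction

In growth and pharmacokinetic studies, several subjects are measured at the same times in order to estimate their average trajectory. Measurements on one subject are correlated. On a fine design, smoothing then leaves the leading term of the mean squared error unchanged and acts on the second term.

That term was computed by Hart and Wehrly (1986) for stationary errors and by Ferreira et al. (1997) for a parametric nonstationary family. Benhenni and Rachdi (2007) treated a general covariance $\rho$ whose derivative has a jump $\alpha(x)$ on the diagonal. For $m$ subjects and $n$ sampling points with $m/n=O(1)$, their main theorem gives the Gasser–Müller estimator with kernel $K$ and bandwidth $h$ the asymptotic mean squared error

$$\frac1m\Big(\rho(x,x)-\frac12\alpha(x)C_Kh\Big)+\frac{h^4}{4}d_K^2f''(x)^2, \tag{1}$$

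where $C_K=\iint|u-v|K(u)K(v)\,du\,dv$ and $d_K=\int u^2K(u)\,du$. Similar expansions were later found for differentiable errors (Benhenni, Rachdi and Su, 2013), for local polynomials (Benhenni and Degras, 2011) and for a trapezoidal estimator (Benelmadani et al., 2018). Each concerns a particular linear smoother. The minimax rates of Cai and Yuan (2011) cover all estimators, but do not resolve the second term.

Second-order minimax theory was developed by Levit (1980) and Bickel (1981) for a bounded normal mean, and by Golubev and Levit (1996) for distribution functions. Nonlinear rules can beat linear ones at this order; Sudijono et al. (2026) give a recent example. Formula (1), however, holds for every error law with covariance $\rho$. A competitor should be held to the same standard.

We work with the model

$$Y_j(x_i)=f(x_i)+\varepsilon_j(x_i),\qquad j=1,\dots,m,\quad i=1,\dots,n,$$

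where the errors of different subjects are independent and identically distributed, centred, and have covariance $\rho$. We take the worst case over $\|f''\|_\infty\le L$ and over error laws with bounded $p$-th moments. Under the assumptions of Benhenni and Rachdi, with $\alpha(x)>0$ and design gaps $o(m^{-1/3})$, we prove that the minimax risk is

$$\frac{\rho(x,x)}m-(C+o(1))\,\alpha(x)^{4/3}L^{-2/3}m^{-4/3}.$$

For estimators based on the mean curve, $C=3^{1/3}/4<0.361$ if $2\le p<3$, and $C=\Gamma>0.387$ if $p>3$. For unrestricted estimators, $C=\Gamma$ for all $p\ge2$. The constant $\Gamma$ is given by a variational formula. We also locate the threshold for errors of fractional roughness.

The threshold, and the error laws that prove it, are the main contribution; we know of no earlier result of this kind. Several tools are classical: the duality for linear minimax estimation (Donoho, 1994), the van Trees argument (Gill and Levit, 1995), the decomposition of Hoeffding (1948), and unbiased estimation of an approximating polynomial (as in Cai and Low, 2011).

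Section 2 states the results for non-regular errors, and Section 3 those for smooth errors. Section 4 gives explicit estimators and their constants. The proofs are in Section 5.

## 2 Estimation of the average growth curve with non-regular error process

Fix $x\in(0,1)$, $L>0$ and a covariance $\rho$ on $[0,1]^2$. The design $0\le x_1<\dots<x_n\le1$ depends on $m$, and $\Delta$ is the largest gap in the sequence $0,x_1,\dots,x_n,1$. Limits are taken as $m\to\infty$. The condition $\|f''\|_\infty\le L$ means that $f'$ is $L$-Lipschitz.

For $p\ge2$, let $\mathcal P_{p,M}$ be the set of laws of a centred vector $(\varepsilon(x_i))_{i\le n}$ with covariance $\rho$ and $\max_i\mathbb E|\varepsilon(x_i)|^p\le M$. We always take

$$M>\sup_t\mathbb E|N(0,\rho(t,t))|^p.$$

Thus the Gaussian law belongs to the class, and for $p=2$ only the covariance is prescribed.

The *gain* of a family of estimators is

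$$\mathcal G=\frac{\rho(x,x)}m-\inf_{\widehat f}\ \sup_{\|f''\|_\infty\le L}\ \sup_{\mathcal P_{p,M}}\mathbb E\big(\widehat f(x)-f(x)\big)^2 .$$

Let $\bar Y=(m^{-1}\sum_jY_j(x_i))_{i\le n}$ be the mean curve. We write $\mathcal G^{\rm lin}\le\mathcal G^{\rm mean}\le\mathcal G^{\rm all}$ for the gains of affine functions of $\bar Y$, of all measurable functions of $\bar Y$, and of all estimators. Estimators may depend on $\rho$, $L$, $p$ and $M$. The first family contains kernel, local polynomial and spline smoothers with deterministic tuning. The second also contains thresholding, and any bandwidth rule computed from $\bar Y$.

For a measure $\mu$, put $\rho\mu(t)=\int\rho(s,t)\,\mu(ds)$.

**Assumptions.** For some $H\in(0,1)$ and $C<\infty$:

(i) $\rho(s,s)+\rho(t,t)-2\rho(s,t)\le C|s-t|^{2H}$ for all $s,t$.

(ii) Every interval $I\subset[0,1]$ of length $\delta>0$ carries a probability measure $\mu_I$ with $\|(\rho\mu_I)''\|_\infty\le C\delta^{2H-2}$.

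(iii) $\rho(x,x+t)=\rho(x,x)+c_0t-\frac\alpha2|t|^{2H}+o(|t|^{2H})$ as $t\to0$, for some $c_0\in\mathbb R$ and $\alpha>0$.

For exact constants we use the condition of Benhenni and Rachdi:

(iv) $\rho$ is continuous, and is $C^2$ off the diagonal with bounded derivatives up to order two. The jump $\alpha(t)=\rho^{(0,1)}(t,t^-)-\rho^{(0,1)}(t,t^+)$ satisfies $\alpha:=\alpha(x)>0$.

**Example 1**

(1) Assumption (iv) holds for the Wiener and Ornstein–Uhlenbeck covariances. It implies (i)–(iii) with $H=1/2$ and $\mu_I$ uniform, by (13) below.

(2) Let $\rho(s,t)=\varrho(s-t)$, where $\varrho(0)-\varrho(v)\sim\frac\alpha2|v|^{2H}$ at zero and $|\varrho''(v)|\le C|v|^{2H-2}$ for $v\ne0$. An example is $\varrho(v)=\exp(-|v|^{2H})$. Then (i)–(iii) hold. For (ii), give $\mu_I$ a rescaled smooth bump density $w$. Within distance $\delta$ of $I$, use $(\rho\mu_I)''(t)=\int w''(s)\{\varrho(t-s)-\varrho(0)\}\,ds$. Elsewhere use the bound on $\varrho''$.

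(3) If a process $Z$ is as in (2), then the nonstationary process $\vartheta(t)Z(\varphi(t))$ satisfies (i)–(iii) whenever $\vartheta>0$ is $C^2$ and $\varphi$ is a $C^2$ diffeomorphism of $[0,1]$. To see (ii), transport $\mu_I$ by $\varphi^{-1}$ and reweight it by $1/\vartheta$.

**Theorem 2** *Assume (i)–(iii). Suppose that $x$ is a design point and that $\Delta=o(m^{-1/(4-2H)})$. Put*

$$p^*=\frac{2-H}{1-H}.$$

*Then the three gains are of exact order $m^{-2/(2-H)}$, and the following hold.*

*(a) If $2\le p<p^*$, then $\mathcal G^{\rm mean}/\mathcal G^{\rm lin}\to1$. If $p=p^*$, then $\lim_{M\to\infty}\limsup_m\mathcal G^{\rm mean}/\mathcal G^{\rm lin}=1$.*

*(b) If $p>p^*$, then $\liminf\mathcal G^{\rm mean}/\mathcal G^{\rm lin}>1$.*

*(c) For every $p\ge2$, $\liminf\mathcal G^{\rm all}/\mathcal G^{\rm lin}>1$.*

Under (iv) the gains can be determined exactly. Put

$$h=\Big(\frac{\alpha}{mL^2}\Big)^{1/3},\qquad b=Lh^2,\qquad\text{so that}\qquad b^2=\frac{\alpha h}m=\alpha^{4/3}L^{-2/3}m^{-4/3}.$$

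A *contrast* is a compactly supported finite signed measure on $\mathbb R$ that annihilates affine functions. Let $W$ be a two-sided Brownian motion and let $k(t)=-|t|/2$. For contrasts $\nu=(\nu_1,\dots,\nu_N)$, put $\kappa=\nu(k)$ and $\Sigma=\operatorname{Cov}\nu(W)$. For a polynomial $\Phi$ on $\mathbb R^N$, define

$$J_{\nu,\Phi}(\theta)=2\kappa\cdot\nabla\Phi(\theta)-\sum_{l\ge0}\frac{\|\nabla^l\Phi(\theta)\|_\Sigma^2}{l!},\qquad \Gamma=\sup_{N,\nu,\Phi}\ \inf_{\|g''\|_\infty\le1}J_{\nu,\Phi}(\nu(g)). \tag{2}$$

Here $\|B\|_\Sigma^2=\mathbb E\,B[\zeta_1,\dots,\zeta_l]^2$ for an $l$-linear form $B$, where the $\zeta_i$ are independent and centred with covariance $\Sigma$.

Let $\widetilde Y_j$ be the piecewise linear interpolant of the $j$-th curve, and put $T_j=b^{-1}\nu(\widetilde Y_j(x+h\,\cdot))$. With $(m)_l=m(m-1)\cdots(m-l+1)$, define

$$U_\Phi=\sum_{l\ge0}\frac1{l!\,(m)_l}\sum_{j_1,\dots,j_l\ \rm distinct}\nabla^l\Phi(0)[T_{j_1},\dots,T_{j_l}],\qquad \widehat f_{\nu,\Phi}(x)=\frac1m\sum_j\widetilde Y_j(x)-bU_\Phi. \tag{3}$$

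**Theorem 3** *Assume (iv) and $\Delta=o(m^{-1/3})$; the point $x$ need not belong to the design. For fixed $\nu$ and $\Phi$, uniformly over $\|f''\|_\infty\le L$ and over all error laws with covariance $\rho$,*

$$\mathbb E\big(\widehat f_{\nu,\Phi}(x)-f(x)\big)^2=\frac{\rho(x,x)}m-b^2J_{\nu,\Phi}(\theta)+o(b^2),\qquad\theta=b^{-1}\nu(f(x+h\,\cdot)). \tag{4}$$

*Moreover, with $\Gamma_1=3^{1/3}/4$,*

$$\frac{\mathcal G^{\rm lin}}{b^2}\to\Gamma_1,\qquad \frac{\mathcal G^{\rm mean}}{b^2}\to\begin{cases}\Gamma_1,&2\le p<3,\\ \Gamma,&p>3,\end{cases}\qquad \frac{\mathcal G^{\rm all}}{b^2}\to\Gamma\quad(p\ge2),$$

*and $\Gamma_1<0.361<0.387<\Gamma\le\pi^{2/3}\Gamma_1<0.774$.*

**Corollary 4** *Under the hypotheses of Theorem 3, consider the average of the interpolated mean curve over $[x-h^*,x+h^*]$, where*

$$h^*=\big(3\alpha(x)/L^2\big)^{1/3}m^{-1/3}.$$

*It is second-order minimax among all functions of $\bar Y$ when $2\le p<3$, and it is not when $p>3$. It is never second-order minimax among all estimators.*

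**Remark 5**

(1) Let $K_a$ be a symmetric kernel rescaled to $[-a,a]$, and take $\nu=\delta_0-K_a$ and $\Phi(\theta)=\theta$. Then $J_{\nu,\Phi}(\theta)=aC_K/2-\theta^2$. For $f\in C^2$, (4) becomes (1) at bandwidth $ah$, for the kernel smoother of the interpolated data. For equally spaced points it requires only $n/m^{1/3}\to\infty$.

(2) The value of $p^*$ can be read as follows. If the gain is of order $b^2$, one error of size $mb$ moves the mean curve by as much as the smoothing bias. A bound on $p$-th moments allows such an error to have probability of order $1/m$ exactly when $(mb)^p=O(m)$.

(3) We have no closed form for $\Gamma$, and we do not determine $\mathcal G^{\rm mean}$ at $p=p^*$ for fixed $M$. As in the choice of an optimal bandwidth, the estimator (3) uses $\alpha(x)$ and $L$.

## 3 Smooth nonstationary error process

Although $p^*\to\infty$ as $H\to1$, any moment above the second is enough when $\rho(x,\cdot)$ has a bounded second derivative.

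**Theorem 6** *Suppose that $\rho$ is bounded and that $D=\|\rho(x,\cdot)''\|_\infty<\infty$. Let $x$ be a design point, $\Delta\to0$ and $p>2$. Then*

$$m^2\mathcal G^{\rm lin}\to\frac{D^2}{L^2},\qquad m^2\mathcal G^{\rm mean}\to\frac{\pi^2D^2}{L^2},\qquad m^2\mathcal G^{\rm all}\to\frac{\pi^2D^2}{L^2}.$$

For comparison, the variance expansion in the proof of Theorem 5 of Benhenni and Rachdi gives a kernel gain of at most $\rho^{(0,2)}(x,x)^2/(L^2m^2)$ at curvature $L$. The factor $\pi^2$ is that of Levit (1980) and Bickel (1981).

## 4 Numerical illustration

The values in this section are computed from (2), without simulation. Let $\nu$ be $\delta_0$ minus the uniform law on $[-a,a]$. Then

$$\kappa=a/4,\qquad\Sigma=a/6,\qquad|\nu(g)|\le a^2/6\quad\text{when }\|g''\|_\infty\le1.$$

For $\Phi(\theta)=\theta$, the minimum of $J$ is $a/3-a^4/36$. It equals $\Gamma_1$ at $a=3^{1/3}$, which gives the estimator of Corollary 4. The uniform kernel plays the same role for distribution functions (Jones, 1990).

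Now take $a=12/5$ and $\Phi(\theta)=(3\theta+\theta^3)/8$. With $S_l=\sum_jT_j^l$,

$$U_\Phi=\frac{3S_1}{8m}+\frac{S_1^3-3S_1S_2+2S_3}{8m(m-1)(m-2)}.$$

Writing $z=\theta^2\in[0,0.9216]$, we find

$$J=0.38775+z\,\big(0.151875-0.15z-z^2/64\big).$$

The bracket is decreasing and is positive at $z=0.9216$. Hence $\Gamma\ge0.38775$.

| Estimator | Worst-case gain divided by $b^2$ |
|---|---|
| Epanechnikov kernel, best bandwidth in (1) | 0.3586 |
| Uniform kernel, bandwidth $h^*$ | 0.3606 |
| Cubic correction above | 0.3878 |
| Any estimator | less than 0.774 |

## 5 Proofs

We identify vectors with functions on the design, and linear forms with measures on it. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Put

$$\Lambda=L\sqrt m,\qquad F=\sqrt m f,\qquad\xi=\sqrt m\,\bar\varepsilon,\qquad V=\sqrt m\,\bar Y=F+\xi.$$

Suppose that $x$ is a design point. Estimating $F(x)$ from $V$ is then the same as predicting $\xi(x)$. Hence, for any prior on admissible pairs of a curve and an error law,

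$$m\,\mathcal G^{\rm mean}\le\|\mathbb E[\xi(x)\mid V]\|_2^2. \tag{5}$$

When the errors are Gaussian, $\bar Y$ is sufficient and (5) also bounds $m\mathcal G^{\rm all}$.

We use two integrations by parts, valid for $\phi\in C_c^\infty$. First, let $G\sim N(0,\rho^\circ)$ be independent of $V-G$. For $v$ in the range of $\rho^\circ$, put $G[v]=v^\top(\rho^\circ)^+G$, so that $G[\rho^\circ(x,\cdot)]=G(x)$. Second, let $u$ be independent of $V-ur$, with density $q(u)=u_0^{-1}\cos^2(\pi u/(2u_0))$ on $[-u_0,u_0]$, and put $\ell=-q'/q$. Then

$$\mathbb E\,\partial_v\phi(V)=\mathbb E\,G[v]\phi(V),\qquad \mathbb E\,\partial_r\phi(V)=\mathbb E\,\ell(u)\phi(V),\qquad\|\ell(u)\|_2=\pi/u_0. \tag{6}$$

Let $\mathcal H$ be the range of the covariance matrix on the design. Give it the inner product for which $\langle v,\rho_t\rangle=v(t)$, where $\rho_t=\rho(t,\cdot)$, and write $\|\cdot\|$ for its norm. For $v\in\mathbb R^n$, let $[v]$ be the least value of $\|f''\|_\infty$ among interpolants $f$ of $v$. This is a seminorm. For a design point $t$, define the squared Peetre $K$-functional

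$$\mathcal K_t(\Lambda)=\min_{s\in\mathcal H}\big\{\|\rho_t-s\|^2+[s]^2/\Lambda^2\big\}.$$

**Lemma 7** *Let $x$ be a design point and let $s$ attain $\eta^2:=\mathcal K_x(\Lambda)$. Put $y=\rho_x-s$.*

*(1) For every $\Lambda>0$ and every design point $t$, $|y(t)|\le\{\mathcal K_x(\Lambda)\mathcal K_t(\Lambda)\}^{1/2}$.*

*(2) $m\mathcal G^{\rm lin}=\eta^2$. This gain is attained by $\widehat f_{\rm lin}=\bar Y(x)-\nu_0(\bar Y)$, where $\operatorname{Cov}(\nu_0(\varepsilon),\varepsilon(t))=y(t)$, $\operatorname{Var}\nu_0(\varepsilon)=\|y\|^2$, and $|\nu_0(F)|\le[s]/\Lambda$ whenever $[F]\le\Lambda$.*

*(3) $m\mathcal G^{\rm all}\le\mathcal K_x(\Lambda/\pi)\le\pi^2\eta^2$.*

*Proof.* Perturbing $s$ shows that $|\langle y,v\rangle|\le[s][v]/\Lambda^2$ for $v\in\mathcal H$, and that $\langle y,s\rangle=[s]^2/\Lambda^2$. If $s'$ attains $\mathcal K_t(\Lambda)$, then

$$|y(t)|\le|\langle y,\rho_t-s'\rangle|+|\langle y,s'\rangle|\le\|y\|\,\|\rho_t-s'\|+[s][s']/\Lambda^2 .$$

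The Cauchy–Schwarz inequality gives (1).

By the Hahn–Banach theorem, $\langle y,\cdot\rangle$ extends to a form $\nu_0$ on $\mathbb R^n$ with $|\nu_0(v)|\le[s][v]/\Lambda^2$. It has the stated properties, and $\nu_0(\rho_x)=\eta^2$. For any form $\mu$, put $B_\mu=\sup_{[F]\le\Lambda}|\mu(F)|$. The gain of $\bar Y(x)-\mu(\bar Y)$, multiplied by $m$, is

$$2\mu(\rho_x)-\operatorname{Var}\mu(\varepsilon)-B_\mu^2=\{2\mu(y)-\operatorname{Var}\mu(\varepsilon)\}+\{2\mu(s)-B_\mu^2\}\le\|y\|^2+[s]^2/\Lambda^2.$$

Equality holds for $\mu=\nu_0$. Adding a constant does not help, by symmetry of the class. This proves (2).

For (3), take $r\in\mathcal H$, Gaussian errors $\xi=G$, and $F=ur$ with $u_0=\Lambda/[r]$; if $[r]=0$, let $u_0\to\infty$. By (6), $\mathbb E[\xi(x)\mid V]=\mathbb E[G[\rho_x-r]+\ell(u)\mid V]$. Its squared norm is at most $\|\rho_x-r\|^2+\pi^2[r]^2/\Lambda^2$. Now use (5). ∎

**Lemma 8** *Let $b=b_m>0$, and let $(Z_j,T_j)\in\mathbb R\times\mathbb R^N$, $j\le m$, be i.i.d. and square integrable, with*

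$$\mathbb EZ_1=0,\qquad\mathbb ET_1=\theta,\qquad\operatorname{Cov}T_1=m\Sigma,\qquad\operatorname{Cov}(Z_1,T_1)=mb\kappa,$$

*where $(\theta,\Sigma,\kappa)$ stays in a bounded set. The following hold uniformly over such laws.*

*(1) For a fixed polynomial $\Phi$, the statistic $U_\Phi$ of (3) satisfies*

$$\mathbb EU_\Phi=\Phi(\theta),\qquad\mathbb E\bar ZU_\Phi=b\,\kappa\cdot\nabla\Phi(\theta),\qquad\mathbb EU_\Phi^2=\sum_l\frac{\|\nabla^l\Phi(\theta)\|_\Sigma^2}{l!}+O(1/m).$$

*(2) Suppose also that $p>2$, $(mb)^p/m\to\infty$ and $\|b(T_1-\theta)\|_p\le C$. Suppose that $Z_1=Z'+Z''$ with $\|Z'\|_p\le C$ and $\|Z''\|_2\le C\sqrt m\,b$. Then, for fixed $\phi\in C_c^\infty$ and $X\sim N(\theta,\Sigma)$,*

$$\mathbb E\phi(\bar T)=\mathbb E\phi(X)+o(1),\qquad\mathbb E\bar Z\phi(\bar T)=b\,\{\kappa\cdot\mathbb E\nabla\phi(X)+o(1)\}.$$

*Proof.* By multilinearity, $U_\Phi$ is unchanged if $\nabla^l\Phi(0)$ and $T_j$ are replaced by $\nabla^l\Phi(\theta)$ and $T_j-\theta$. The terms of different degrees are then orthogonal. The term of degree $l$ has second moment $m^l\|\nabla^l\Phi(\theta)\|_\Sigma^2/(l!\,(m)_l)$. Only the term of degree one is correlated with $\bar Z$. This proves (1).

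For (2), put $\zeta=(T_1-\theta)/m$. Then $m\mathbb E|\zeta|^2=O(1)$ and $m\mathbb E|\zeta|^p\to0$. The first assertion follows from Lyapunov's theorem, applied along subsequences on which $(\theta,\Sigma)$ converges.

Let $\omega=\min(|\zeta|,|\zeta|^2)$. Expanding $\phi$ about $\bar T-\zeta$, which is independent of $(Z_1,\zeta)$, gives

$$\mathbb E\bar Z\phi(\bar T)=\mathbb EZ_1\phi(\bar T)=b\,\kappa\cdot\mathbb E\nabla\phi(\bar T-\zeta)+O(\mathbb E|Z_1|\omega).$$

For each $\tau>0$ we have $\omega^2\le\tau^2|\zeta|^2+\tau^{2-p}|\zeta|^p$, so $\|\omega\|_2=o(m^{-1/2})$. The part $Z'1\{|Z'|\le\tau mb\}$ of $Z_1$ contributes at most $\tau mb\,\mathbb E|\zeta|^2=O(\tau b)$ to $\mathbb E|Z_1|\omega$. The rest of $Z_1$ has $L^2$ norm $O(\sqrt m\,b)$, because $(mb)^{2-p}=o(mb^2)$. It therefore contributes $o(b)$. Let $\tau\to0$. ∎

### Proof of Theorem 2

*Step 1: orders of magnitude.* Put $\gamma=H/(2-H)<1$. For $\Lambda'\ge1$ and a design point $t$, choose an interval $I\ni t$ of length $\Lambda'^{-1/(2-H)}$. By (i),

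$$\|\rho_t-\rho\mu_I\|^2\le\operatorname{Var}\{\varepsilon(t)-\mu_I(\varepsilon)\}\le C|I|^{2H}.$$

Together with (ii), this gives $\max_t\mathcal K_t(\Lambda')\le C_1\Lambda'^{-2\gamma}$.

Let $\delta=\Lambda^{-1/(2-H)}$, so that $\Delta=o(\delta)$. For fixed $a\ge1$, choose design points $x-\delta_1$ and $x+\delta_2$ with $\delta_1,\delta_2\sim a\delta$. Put

$$\nu_a(v)=v(x)-\frac{\delta_2v(x-\delta_1)+\delta_1v(x+\delta_2)}{\delta_1+\delta_2}.$$

By (i), (iii) and the error bound for linear interpolation,

$$\nu_a(\rho_x)\sim\tfrac\alpha2(a\delta)^{2H},\qquad\operatorname{Var}\nu_a(\varepsilon)=O(\delta^{2H}),\qquad B_{\nu_a}=O(\delta^H). \tag{7}$$

Taking the best multiple of $\nu_1$ in Lemma 7(2) shows that $\eta^2$ is at least a constant times $\delta^{2H}=\Lambda^{-2\gamma}$. Hence

$$\eta\asymp\delta^H,\qquad \sqrt m\,\eta\asymp m^{1/p^*}.$$

The orders of the three gains now follow from Lemma 7.

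Let $s_a$ attain $\mathcal K_x(\Lambda/a)$, so that $s_1=s$. By Lemma 7(1), there is a constant $C_2$, independent of $a$, such that for large $m$

$$\|\rho_x-s_a\|\le C_2a^\gamma\eta,\qquad\|\rho_x-s_a\|_\infty\le C_2^2a^{2\gamma}\eta^2,\qquad[s_a]\le C_2a^{\gamma-1}\Lambda\eta. \tag{8}$$

*Step 2: the prior for (a).* Fix $\tau\in(0,1/2]$, and choose $a$ with $C_2a^{\gamma-1}\le\tau^2$. Put

$$r=s_a,\qquad\beta=[s]/\Lambda+\tau\eta,\qquad d=(s-r)/\beta.$$

Then $\tau\eta\le\beta\le2\eta$, and

$$\rho_x=y+\beta d+r,\qquad\|y\|^2+\beta^2\le(1+\tau)^2\eta^2. \tag{9}$$

By (8), $\|d\|\le C_\tau$ and $\|d\|_\infty\le C_\tau\eta$. The norms $\|r\|$ and $\|r\|_\infty$ are bounded, and $r(x)\to\rho(x,x)$, which is positive by (iii). Also

$$[r]\le\tau^2\Lambda\eta,\qquad[d]\le\Lambda\,\frac{\beta-\tau\eta+\tau^2\eta}{\beta}\le(1-\tau/4)\Lambda.$$

Let $\sigma$ be a uniform random sign. Let $u$ be independent of it, with density $q$ and $u_0=1/(4\tau\eta)$. The prior on the curve is $F=\sigma d+ur$. It satisfies $[F]\le\Lambda$.

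*Step 3: the error laws.* Fix a small $\lambda\in(0,1)$, depending on $\tau$ but not on $m$. Put

$$c=\beta/r(x)=O(\eta),\qquad e=2d,\qquad e'=2d+\frac{c}{2\lambda}r,\qquad\rho^\circ=\rho-\lambda(ee^\top+e'e'^\top).$$

We have $\lambda(\|e\|^2+\|e'\|^2)\le8C_\tau^2\lambda+o(1)$. So, for small $\lambda$ and large $m$, $(1-\tau)\rho\preceq\rho^\circ\preceq\rho$. Let $G_j\sim N(0,\rho^\circ)$ and $N_j,N_j'\sim\mathrm{Poisson}(\lambda/m)$ be mutually independent and independent of $(\sigma,u)$. Define

$$\varepsilon_j=G_j+\sigma\sqrt m\,\big\{(N_j-\lambda/m)\,e-(N_j'-\lambda/m)\,e'\big\}. \tag{10}$$

Given $(\sigma,u)$, these vectors are i.i.d. and centred, with covariance exactly $\rho$.

Since $\|e\|_\infty+\|e'\|_\infty=O(\eta)$, each coordinate of the Poisson part has $p$-th moment

$$O\big(m^{-1}(\sqrt m\,\eta)^p\big)=O(m^{p/p^*-1}).$$

By Minkowski's inequality, both laws in (10) belong to $\mathcal P_{p,M}$ for large $m$ when $p<p^*$. When $p=p^*$, this holds provided $M$ exceeds a constant depending on $\tau$.

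*Step 4: a cancellation.* Let $G=m^{-1/2}\sum_jG_j$, $N=\sum_jN_j$ and $N'=\sum_jN_j'$. Put

$$Q=\sigma(1+2N-2N'),\qquad S=\frac\sigma2\Big(1-\frac{N'}\lambda\Big),\qquad w=u+cS.$$

Then

$$V=Qd+wr+G,\qquad\xi(x)=G(x)+2\sigma(N-N')d(x)+\beta S.$$

The variable $S$ has the large norm $1/(2\sqrt\lambda)$, but its conditional expectation given $Q$ has norm at most one. Indeed, for bounded $\phi$, the Poisson identity $\mathbb EN'g(N')=\lambda\mathbb Eg(N'+1)$ gives

$$\mathbb ES\phi(Q)=\tfrac12\mathbb E\,\sigma\big\{\phi(\sigma(1+2N-2N'))-\phi(\sigma(-1+2N-2N'))\big\}=\mathbb E\,\sigma\phi(Q).$$

The last equality follows by replacing $(\sigma,N,N')$ with $(-\sigma,N',N)$ in the second term. Thus $\mathbb E[S\mid Q]=\mathbb E[\sigma\mid Q]$.

Observing $w$ as well adds nothing in the limit. The total variation distance between $(S,Q,w)$ and $(S,Q,u)$ is at most $|c|\,\mathbb E|S|\int|q'|$, which tends to zero. Let $S^K$ be $S$ truncated at $\pm K$. The quantity

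$$\|\mathbb E[S^K\mid\cdot\,]\|_2^2=\sup_{|\phi|\le K}\mathbb E(2S^K\phi-\phi^2)$$

is uniformly continuous in total variation. The law of $(S,Q)$ does not depend on $m$, and $u$ is independent of $(S,Q)$. Letting $m\to\infty$ and then $K\to\infty$, we obtain

$$\limsup\|\mathbb E[S\mid Q,w]\|_2\le1. \tag{11}$$

*Step 5: proof of (a).* By (9) and the choice of $c$,

$$\rho^\circ(x,\cdot)=y-8\lambda d(x)\,d+(1-c')\,r,\qquad c'=c\,d(x)+\frac{c\beta}{4\lambda}=o(1).$$

Thus the term $\beta d$ of (9) has disappeared from the Gaussian part. By (6),

$$\mathbb E[\xi(x)\mid V]=\mathbb E\big[G[y]+\beta S+\mathcal E\mid V\big],$$

where

$$\mathcal E=(1-c')\ell(u)-8\lambda d(x)G[d]+2\sigma(N-N')d(x).$$

We have $\|\mathcal E\|_2\le(4\pi\tau+C_\tau'\sqrt\lambda+o(1))\eta$. Choose $\lambda$ so small that also $C_\tau'\sqrt\lambda\le\tau$.

The vector $V$ is a function of $(G,Q,w)$, and $G$ is independent of $(S,Q,w)$. Therefore

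$$\big\|\mathbb E[G[y]+\beta S\mid V]\big\|_2^2\le\frac{\|y\|^2}{1-\tau}+\beta^2\|\mathbb E[S\mid Q,w]\|_2^2 .$$

Combining this with (5), (9) and (11) gives

$$\limsup\Big(\frac{\mathcal G^{\rm mean}}{\mathcal G^{\rm lin}}\Big)^{1/2}\le\frac{1+\tau}{\sqrt{1-\tau}}+(4\pi+1)\tau.$$

Since $\tau$ is arbitrary, both assertions of (a) follow.

*Step 6: proof of (b) and (c).* Here put $b=\eta/\sqrt m$ and

$$Z_j=\varepsilon_j(x)-\nu_0(\varepsilon_j),\qquad T_j=\nu_a(Y_j)/b.$$

By (7), the setting of Lemma 8 applies, with $\kappa=\nu_a(s)/\eta^2$. By (8), $\nu_a(s)\ge\nu_a(\rho_x)-2C_2^2\eta^2$. So we can fix $a$ such that $\kappa\ge2$ for large $m$.

The error of $\widehat f_{\rm lin}$ is $\bar Z-\nu_0(f)$, and $|\nu_0(f)|\le b$. Suppose that a statistic $\Psi$ satisfies, uniformly,

$$b^{-1}\mathbb E\bar Z\Psi-|\mathbb E\Psi|\ge1,\qquad\mathbb E\Psi^2\le C_3. \tag{12}$$

Then the risk of $\widehat f_{\rm lin}-b\Psi/C_3$ is below that of $\widehat f_{\rm lin}$ by at least $b^2/C_3=\mathcal G^{\rm lin}/C_3$.

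We construct $\Psi$ from the inequality $2\cosh t-|\sinh t|\ge\sqrt3$. For (c), take $\Psi=U_\Phi$, where $\Phi$ is a Taylor polynomial of $\sinh$ of sufficiently high fixed degree. Since $\theta$ stays bounded, Lemma 8(1) gives (12).

For (b), take $\Psi=\phi(\bar T)$, where $\phi$ is $\sinh$ multiplied by a smooth cutoff on a sufficiently large fixed interval. Lemma 8(2) applies with $Z'=\varepsilon_1(x)$ and $Z''=-\nu_0(\varepsilon_1)$. Indeed, $\nu_a$ has total variation 2, and $(mb)^p\asymp m^{p/p^*}$. This gives (12) for large $m$. ∎

### Proof of Theorem 3 and Corollary 4

Let $B>0$ bound the second derivatives of $\rho$ off the diagonal. Under (iv), $\rho$ and $\alpha(\cdot)$ are Lipschitz. In the sense of distributions,

$$\partial_t^2\rho=-\alpha(s)\delta_{s=t}+\rho^{(0,2)},\qquad\partial_s\partial_t\rho=\alpha(s)\delta_{s=t}+\rho^{(1,1)}.$$

Hence, for a bounded density $w$, and for $v$ of bounded variation with compact support in $(0,1)$,

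$$(\rho w)''(t)=-\alpha(t)w(t)+\int\rho^{(0,2)}(s,t)w(s)\,ds, \tag{13}$$

$$\iint\rho\,dv\,dv=\int\alpha(t)v(t)^2dt+\iint\rho^{(1,1)}(s,t)v(s)v(t)\,ds\,dt. \tag{14}$$

*Step 1: attainability.* Interpolation changes $f$ by $O(\Delta^2)=o(b)$ and $\rho$ by $O(\Delta)=o(h)$, uniformly. Let $Z_j$ be the interpolated error at $x$. By (iii) and (14), the setting of Lemma 8 applies to $(Z_j,T_j)$. Its parameters differ by $o(1)$ from $\theta$, $\operatorname{Cov}\nu(W)$ and $\nu(k)$. Also $\mathbb E\bar Z^2=\rho(x,x)/m+o(b^2)$. Expanding the square and using Lemma 8(1) gives (4).

The function $f(x+h\,\cdot)/b$ has second derivative bounded by one, and extends to $\mathbb R$ with the same bound. Hence (4) gives $\liminf\mathcal G^{\rm all}/b^2\ge\Gamma$. By Section 4, the estimator of Corollary 4 has gain $(\Gamma_1+o(1))b^2$.

Convolution with $N(0,\Sigma)$ is a bijection of the polynomials. Let $\phi$ be the polynomial with $\mathbb E\phi(\theta+\nu(W))=\Phi(\theta)$. The Hermite expansion gives

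$$J_{\nu,\Phi}(\theta)=\mathbb E\,(2\kappa\cdot\nabla\phi-\phi^2)(\theta+\nu(W)). \tag{15}$$

Cutting $\phi$ off smoothly outside a large ball changes the right side arbitrarily little, uniformly for bounded $\theta$. If $p>3$, Lemma 8(2) applies to the estimator (3) with $U_\Phi$ replaced by this truncated $\phi(\bar T)$. Hence $\liminf\mathcal G^{\rm mean}/b^2\ge\Gamma$ for $p>3$.

*Step 2: the constant $\Gamma_1$.* Adding $x$ to the design can only increase the gains, so from now on $x$ is a design point. Let $w$ be the uniform density on $[x-ah,x+ah]$. By (13) and (14),

$$\|\rho_x-\rho w\|^2\le\alpha h\,(a/6+o(1)),\qquad\frac{[\rho w]^2}{\Lambda^2}\le\alpha h\Big(\frac1{4a^2}+o(1)\Big).$$

Taking $a^3=3$ in Lemma 7(2) gives $\limsup\mathcal G^{\rm lin}/b^2\le\Gamma_1$. By Theorem 2(a), the same bound holds for $\mathcal G^{\rm mean}$ when $p<3$. Taking $a^3=3\pi^2$ in Lemma 7(3), and using Step 1, gives $\Gamma\le\pi^{2/3}\Gamma_1$.

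It remains to prove that $\limsup\mathcal G^{\rm all}/b^2\le\Gamma$. We use Gaussian errors.

**Lemma 9** *For every finite family $\nu$ of contrasts, there is a random function $g$, independent of $W$, with $\|g''\|_\infty\le1$ and*

$$\mathbb E\,(2\nu(k)\cdot\nabla\phi-\phi^2)(\nu(g+W))\le\Gamma\qquad\text{for all }\phi\in C_c^\infty.$$

*Proof.* The functions with $g(0)=g'(0)=0$ and $\|g''\|_\infty\le1$ form a compact set for locally uniform convergence. The priors on it therefore form a compact convex set. The average of $J_{\nu,\Phi}(\nu(g))$ is continuous and affine in the prior, and concave in $\Phi$. Under these conditions, the minimax theorem of Fan (1953) allows the minimum over priors and the supremum over $\Phi$ to be exchanged. By (15), some prior satisfies the inequality for all polynomials $\phi$.

A nonzero contrast has positive variance under $W$, so $\nu(k)$ lies in the range of $\Sigma$. Gaussian integration by parts then shows that the left side is continuous in $\phi$ for the $L^2$ norm of the law of $\nu(g+W)$. This law has all exponential moments, so polynomials are dense. ∎

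*Step 3: transporting the Brownian model.* Choose an open interval $I\ni x$ in $(0,1)$, and put

$$c=\{\sup\nolimits_I\alpha(t)+B|I|\}/\alpha>1.$$

Then $c\to1$ as $I$ shrinks. Fix $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi(x)=1$. For each design point $t$, the measure $-\alpha^{-1}(\chi\rho_t)''$ is a contrast. For continuous $v$, let $\mathcal Av(t)$ be the integral of $v$ against it.

If $v''$ is bounded, then $\mathcal Av=\rho w$ with $w=-\chi v''/\alpha$. Using (13) and $k''=-\delta_0$, we get

$$[\mathcal Av]\le c\|v''\|_\infty,\qquad|\mathcal Av(x)|\le C\|v''\|_\infty,\qquad\mathcal A\big(\alpha k(\cdot-x)\big)=\rho_x. \tag{16}$$

We next bound the covariance of $\mathcal A(\sqrt\alpha W)$. Let $\mu$ be a measure on the design and put $v=\rho\mu$. Write $\|\cdot\|_I$ for the norm of $L^2(I)$. Then

$$\operatorname{Var}\mu(\mathcal A(\sqrt\alpha W))=\alpha^{-1}\|(\chi v)'\|_I^2.$$

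For $\psi\in C_c^\infty(I)$, the Cauchy–Schwarz inequality and (14) give

$$\Big(\int v'\psi\Big)^2=\Big(\iint\rho\,d\mu\,d\psi\Big)^2\le c\,\alpha\|\psi\|_I^2\,\mu^\top\rho\mu.$$

Thus $\|v'\|_I^2\le c\,\alpha\,\mu^\top\rho\mu$. Divide $I$ into $N$ equal intervals $I_l$. By Poincaré's inequality,

$$\|v\|_I\le\frac{|I|}N\|v'\|_I+\Big(\frac N{|I|}\sum_l\mu(\rho1_{I_l})^2\Big)^{1/2}.$$

Since $c^2>c$, we can fix $N$ and $C_4$, independently of the design, such that

$$\operatorname{Cov}\mathcal A(\sqrt\alpha W)\preceq c^2\rho+\operatorname{Cov}R,\qquad R=C_4\sum_{l\le N}\zeta_l\,\rho1_{I_l}, \tag{17}$$

where the $\zeta_l$ are independent standard normal variables.

*Step 4: the Bayes bound.* For a function $v$ on $\mathbb R$, put $v_h=\sqrt{\alpha h}\,v((\cdot-x)/h)$. The map $\nu:v\mapsto\mathcal Av_h$ is a family of $n$ contrasts, and $\nu(k)=\rho_x/\sqrt{\alpha h}$ by (16). Let $g$ be given by Lemma 9 for this family. Take the prior

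$$F=c^{-2}\nu(g)+R,$$

with $g$, $R$ and $\xi$ independent.

The vector $\nu(W)$ has the law of $\mathcal A(\sqrt\alpha W)$. By (17), $V=F+\xi$ therefore has the law of $c^{-2}\nu(g+W)$ plus an independent Gaussian vector. Condition on that vector and apply Lemma 9 to a suitable multiple of $\phi$. With (6), this gives

$$\|\mathbb E[\xi(x)\mid V]\|_2^2=\sup_{\phi\in C_c^\infty}\mathbb E\,(2\partial_{\rho_x}\phi-\phi^2)(V)\le c^4\alpha h\,\Gamma.$$

So the Bayes risk for $F(x)$ is at least $\rho(x,x)-c^4\alpha h\Gamma$.

Finally, $\|g_h''\|_\infty\le\Lambda$, so $[c^{-2}\nu(g)]\le\Lambda/c$. By (13), the functions $\rho1_{I_l}$ have bounded second derivatives. Hence, outside an event whose probability is exponentially small in $m$, we have $[F]\le\Lambda$ and $|F(x)|\le C\Lambda$. Truncating an estimator at $\pm C\Lambda$ does not increase its loss on the main event, and makes the contribution of the exceptional event exponentially small. It follows that $\mathcal G^{\rm all}\le(c^4\Gamma+o(1))b^2$.

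Let $c\to1$. Together with Section 4, this proves Theorem 3 and Corollary 4. ∎

### Proof of Theorem 6

Taking $s=\rho_x$ gives $\mathcal K_x(\Lambda)\le D^2/\Lambda^2$. The upper bounds on the gains follow from Lemma 7.

Conversely, fix $\tau>0$. Choose three distinct points at which twice the second divided difference of $\rho_x$ exceeds $D-\tau$ in absolute value. Let $\mu$ be twice the second divided difference at the nearest design points. Then $\mu$ has bounded total variation, $\theta=\mu(f)$ lies in $[-L,L]$, and $\kappa=\mu(\rho_x)$ satisfies $|\kappa|>D-\tau$ for large $m$. Consider

$$\widehat f(x)=\bar Y(x)-\frac\kappa m\,\phi(\mu(\bar Y)).$$

For $\phi(t)=t/L^2$, direct calculation gives the gain $(\kappa^2/L^2+o(1))m^{-2}$.

Now let $\phi\in C_c^\infty$. Expand as in Lemma 8(2), with $\zeta=\mu(\varepsilon_1)/m$ and $p'=\min(p,3)$. The remainder is

$$O\big(\mathbb E|\varepsilon_1(x)||\zeta|^{p'-1}\big)=O(m^{1-p'})=o(1/m).$$

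Since $\mu(\bar Y)-\theta\to0$ in $L^2$, we obtain, uniformly,

$$\mathbb E\big(\widehat f(x)-f(x)\big)^2=\frac{\rho(x,x)}m-\frac{\kappa^2}{m^2}\big\{2\phi'(\theta)-\phi(\theta)^2\big\}+o(m^{-2}).$$

For $0<\omega<\pi/L$, choose $\phi(t)=\omega\tan(\omega t/2)$ on $[-L,L]$. The expression in braces then equals $\omega^2$. Let $\omega\to\pi/L$ and $\tau\to0$. ∎

## References

[1] D. Benelmadani, K. Benhenni and S. Louhichi. Trapezoidal rule and sampling designs for the nonparametric estimation of the regression function in models with correlated errors. arXiv:1806.04896, 2018.

[2] K. Benhenni and D. Degras. Local polynomial regression based on functional data. arXiv:1107.4058, 2011.

[3] K. Benhenni and M. Rachdi. Nonparametric estimation of the average growth curve with general nonstationary error process. *Commun. Stat. Theory Methods*, 36(6):1173–1186, 2007.

[4] K. Benhenni, M. Rachdi and Y. Su. The effect of the regularity of the error process on the performance of kernel regression estimators. *Metrika*, 76:765–781, 2013.

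[5] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9:1301–1309, 1981.

[6] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041, 2011.

[7] T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, 39:2330–2355, 2011.

[8] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

[9] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 39:42–47, 1953.

[10] E. Ferreira, V. Núñez-Antón and J. Rodríguez-Póo. Kernel regression estimates of growth curves using nonstationary correlated errors. *Stat. Probab. Lett.*, 34:413–423, 1997.

[11] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

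[12] G. K. Golubev and B. Y. Levit. On the second order minimax estimation of distribution functions. *Math. Methods Statist.*, 5:1–31, 1996.

[13] J. Hart and T. Wehrly. Kernel regression estimation using repeated measurements data. *J. Am. Stat. Assoc.*, 81:1080–1088, 1986.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325, 1948.

[15] M. C. Jones. The performance of kernel density functions in kernel distribution function estimation. *Stat. Probab. Lett.*, 9:129–132, 1990.

[16] B. Y. Levit. On asymptotic minimax estimates of the second order. *Theory Probab. Appl.*, 25:552–568, 1980.

[17] T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.
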